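# Higher-Order Sparse Sampling: From Testing to Agnostic Error Estimation with Polynomial Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that estimating the error of the best model in a class of graphs takes only polynomially more samples than testing whether the class fits exactly. Fischer and Newman proved that every testable class has such an estimator, but the best known general conversion is doubly exponential. We settle whether a polynomial conversion exists by proving a sampling theorem for dense optimization problems whose variables are attached to pairs, or larger sets, of vertices. Higher-Order Sparse Sampling (HOSS) turns any $q$-vertex graph tester into an estimator on $\tilde O(q^{12}/\epsilon^4)$ vertices. Staged Local Best Response (SLBR) computes any entry of a nearly optimal fit from polynomially many queries. Both bounds remain polynomial for relations of any fixed arity and for classes with latent labels.

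## I. Introduction

Relational data assign a label to each pair, or each small set, of objects. Examples include links in a network, similarity judgments and triplet comparisons. A model class, such as the clusterings or rankings of the objects, is a set of such labelings. *Testing* asks whether the data belong to the class or are far from it [1]. *Distance estimation* asks for the error of the best model in the class [2]. These are the realizable and agnostic forms of the same question, and noisy data call for the second.

Fischer and Newman [3] proved that every graph class that is testable from a sample of constant size is also estimable from one. Their conversion has a tower-type loss. Whether the loss can be made polynomial has remained open [4], [5], [6]. To our knowledge, the best bounds are those of Gishboliner, Kushnir and Shapira [6], which are doubly exponential in general and exponential for hereditary classes.

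**Table I.** Loss in sample size when a tester is converted to an estimator.

| Class | Previous loss | This paper |
|---|---|---|
| Hereditary graph classes | Exponential [6] | **Polynomial** |
| All graph classes | Doubly exponential [6] | **Polynomial** |
| Classes with latent edge labels | Iterated exponential or worse, even to obtain a tester [8], [9] | **Polynomial** |
| Hypergraph classes of fixed arity | Regularity-type bounds [9], [10] | **Polynomial** |

The earlier conversions describe the data through a regular partition, and even weak regular partitions can need exponentially many parts. We instead minimize, over all candidate graphs, the distance to the data plus a penalty for being rejected by the tester. This problem has a variable for every pair. Its solution on $m$ sampled vertices has about $m^2$ free bits, so a union bound cannot rule out overfitting.

Our main observation is that the best way to attach one more vertex to a solution is a problem of the same kind, one order lower. By induction, its value is nearly determined by a small part of the solution. That part holds too little information to tell a sampled vertex from a fresh one. A fresh vertex can therefore be attached at almost the same cost as an old one.

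We make two contributions. First, we prove that the optimum of a dense problem of any fixed order is preserved by a sample of polynomial size, which gives every row of Table I. Second, we show that a nearly optimal solution can be computed locally, one entry at a time.

Sections II and III give definitions and earlier work. Section IV describes the algorithms, Section V states their guarantees, and Section VI derives the conversion from testing to estimation. The Appendix proves the results of Section V.

## II. Preliminaries

*1) Testing and estimation.* Let $V$ be a set of $n$ vertices. An *$r$-ary relation* over a finite alphabet $\Sigma$ gives a label $X_e\in\Sigma$ to each $r$-subset $e\subseteq V$. Graphs have $r=|\Sigma|=2$. Directed relations are encoded by ordering $V$ and enlarging $\Sigma$. The distance $d(X,X')$ is the fraction of $r$-sets on which two relations differ. For a nonempty class $\mathcal P$, let $d(X,\mathcal P)=\min_{X'\in\mathcal P}d(X,X')$.

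A *$q$-vertex $\epsilon$-tester* for $\mathcal P$ draws a uniform $q$-subset of $V$ and reads the labels inside it. It accepts with probability at least $2/3$ if $X\in\mathcal P$, and rejects with probability at least $2/3$ if $d(X,\mathcal P)>\epsilon$. Its rule may be randomized and may depend on $n$ and on the names of the vertices. For a class closed under isomorphism, an adaptive tester with $q$ queries yields an $rq$-vertex tester by random relabeling [11]. Polynomial bounds on vertices and on queries are thus equivalent for such classes.

*2) Higher-order programs.* A *program* of order $r$, arity $q\le n$ and alphabet size $K\ge2$ consists of:

- a variable $Y_e\in[K]$ for each $e\subseteq V$ with $|e|\le r$, including $e=\emptyset$;
- a loss $\ell_I(Y)\in[0,1]$ for each $q$-set $I\subseteq V$, depending only on $Y|_I:=(Y_e)_{e\subseteq I}$.

The losses are otherwise arbitrary. For $U\subseteq V$ with $|U|\ge q$, define
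$$L_U(Y)=\binom{|U|}{q}^{-1}\sum_{I\subseteq U,\ |I|=q}\ell_I(Y),\qquad \operatorname{val}(U)=\min_Y L_U(Y).$$
Order 0 is risk minimization over $K$ hypotheses. Order 1 includes dense constraint satisfaction problems (CSPs).

Throughout, we write
$$\lambda=1+\ln K,\qquad \beta_r=\frac1{2\cdot r!},\qquad \alpha_r=\sum_{j=0}^r\beta_j<\frac32,\qquad \phi_r(m)=\frac{(1+\ln m)^r}{m^{\beta_r}}.$$
The notation $\tilde O$ hides logarithmic factors and constants that depend on $r$.

## III. Additional Related Work

Sampling theorems for order 1 begin with Goldreich, Goldwasser and Ron [1] and Alon et al. [12]. They have been extended to relaxations [13] and free energies [14]. Recently, $O(\epsilon^{-2})$ vertices were shown to suffice for Max-Cut [15] and for CSPs of fixed arity and alphabet [16]. Bernasconi et al. [17] obtained polynomial dependence on the arity and polylogarithmic dependence on the alphabet size. These results do not directly cover order 2. Treating each pair as a variable gives a sparse CSP, and treating each row as one label gives an alphabet exponential in $n$.

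Another line of work concerns estimation. Hoppen et al. [4] treat hereditary classes, Fiat and Ron [5] give polynomial estimators for several particular classes, and Joos et al. [10] extend the Fischer–Newman theorem to hypergraphs. Lovász and Vesztergombi [7] showed that a graph class is testable if membership has a testable certificate consisting of edge labels. Gishboliner and Shapira [8] made this effective with a tower-type bound. Karpinski and Markó [9] obtained towers of bounded height for the corresponding question about parameters.

Our proofs use several known ideas. Greedy extension in a random order appears in Mathieu and Schudy [18], and best responses in stages with an enumerated seed appear in [1], both for vertex labels. Estimating nested optima from samples of population-independent size is the principle of sparse sampling [19]. Our generalization step combines sample compression [20] with individual-sample [21] and chained [22] information bounds. The new element is the induction on the order.

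## IV. Higher-Order Sparse Sampling

### A. Rooted Programs

Consider a program with $r,q\ge1$, an assignment $Y$ on a set $U$, and a vertex $v\notin U$. The *rooted program* at $v$ has ground set $U$. It has a variable $y_f$, standing for $Y_{f\cup\{v\}}$, for each $f\subseteq U$ with $|f|\le r-1$. Its loss on a $(q-1)$-set $J$ is $\ell_{J\cup\{v\}}$, with the labels of subsets of $J$ fixed to $Y$.

This program has order $r-1$, arity $q-1$ and alphabet size $K$. We denote its value on $T\subseteq U$ by $\psi_Y(v,T)$. This value depends on $Y$ only through $Y|_T$.

### B. HOSS

HOSS solves the program induced on a random sample. Rooted programs enter only in its analysis.

> **Algorithm 1: HOSS**
> **Input:** A program and a width $k$.
> **Output:** An estimate of $\operatorname{val}(V)$.
> 1. Draw a uniform $k$-subset $S\subseteq V$.
> 2. Return $\operatorname{val}(S)$.

### C. SLBR

A *local solver of width $s$* makes random choices that do not depend on the losses and that specify a *seed set* $S$ of at most $s$ vertices. It defines an assignment $Y$ in which each $Y_e$ is determined by $e$, these choices, and the losses $\ell_I$ with $I\subseteq S\cup e$. SLBR builds a local solver of order $r$ from one of order $r-1$.

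> **Algorithm 2: SLBR**
> **Input:** A program of order $r\ge1$ and parameters $M,\eta,t$.
> **Output:** An implicitly defined assignment.
> 1. Split $V$ into fixed blocks $B_1,\dots,B_M$ of size at most $\lceil n/M\rceil$.
> 2. Draw independent random choices $\xi_1,\dots,\xi_M$ for the solver of order $r-1$ with error $\eta$. Let $S'$ be the union of their seed sets.
> 3. Given $Y^0$, define $Y^j$ for $j=1,\dots,M$ as follows. For each $v\in B_j$, use $\xi_j$ to solve the program rooted at $v$ under $Y^{j-1}$, obtaining $y^v$. Set
> $$Y^j_e=\begin{cases}Y^{j-1}_e&\text{if }e\cap B_j=\emptyset,\\ y^v_{e\setminus\{v\}}&\text{if }e\cap B_j=\{v\},\\ 1&\text{otherwise.}\end{cases}$$
> 4. Among the outcomes $Y^M$ over all $Y^0$, return one with the least average loss on $t$ fresh independent uniform $q$-sets.

We will show that $Y^M$ depends on $Y^0$ only through $Y^0|_{S'}$. The number of candidates in the last step is therefore bounded independently of $n$.

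## V. Convergence Analysis

**Theorem 1 (HOSS Inequality).** *For each $r\ge0$ there is a constant $C_r\ge1$ with the following property. For every program of order $r$, arity $q$ and alphabet size $K$, and every $k$ with $\max(q,1)\le k\le n$, a uniform $k$-subset $S$ satisfies*
$$\Big(\mathbb E\big[(\operatorname{val}(S)-\operatorname{val}(V))^2\big]\Big)^{1/2}\le C_r\,q^{r+1}\lambda^{\alpha_r}\phi_r(k).\tag{1}$$

For order 2, the bound is $\tilde O(q^3\lambda^{5/4}k^{-1/4})$. We prove Theorem 1 by widening the sample one vertex at a time. Let $v_1,\dots,v_n$ be a uniformly random ordering of $V$, and put $U_m=\{v_1,\dots,v_m\}$ and $\mu_m=\mathbb E\operatorname{val}(U_m)$.

**Lemma 1 (HOSS Intermediate Inequality).** *Let $r,q\ge1$, and suppose Theorem 1 holds for order $r-1$. For a program of order $r$ and arity $q$, and for $4\lambda q^r\le m<n$,*
$$\mu_{m+1}-\mu_m\le30\,C_{r-1}\,q^{r+1}\lambda^{\alpha_r}\phi_r(m)\left(\frac2m+\frac1{\sqrt{m(n-m)}}\right).\tag{2}$$

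In outline, the increment is at most $q/m$ times the gap between the rooted values of a fresh vertex and an old one. The induction hypothesis lets us evaluate both on only $s$ vertices. The solution there has $O(\lambda s^r)$ bits, so the gap is small while $\lambda s^r$ is below $m$. Summing (2) gives Theorem 1.

**Theorem 2 (SLBR Inequality).** *For each $r\ge0$ there is a constant $c_r$ such that, for $q\ge1$ and $0<\epsilon<1$, programs of order $r$, arity $q$ and alphabet size $K$ have a local solver of width at most $(2q\lambda/\epsilon)^{c_r}$ with*
$$\mathbb E\,L_V(Y)\le\operatorname{val}(V)+\epsilon.$$

## VI. Applications

### A. From Testing to Estimation

Let $\mathcal C$ be a nonempty class of $r$-ary relations over $[K]$. Let $\pi:[K]\to\Sigma$ act on each label, and set $\mathcal P=\pi(\mathcal C)$. Taking $\pi$ to be the identity gives the setting of [3]. A general $\pi$ hides latent labels, as in [7].

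**Theorem 3 (Polynomial Conversion).** *Let $0<\epsilon<1/3$, and suppose $\mathcal C$ has a $q$-vertex $\epsilon$-tester.*

*(a) There is an algorithm that, for every $X$, estimates $d(X,\mathcal P)$ within $2\epsilon$ with probability at least $3/4$. It reads $X$ on a uniform set of at most*
$$k=\tilde O\Big(\big(q^{r+1}\lambda^{\alpha_r}/\epsilon\big)^{2\cdot r!}\Big)$$
*vertices. For graph classes, $k=\tilde O(q^{12}/\epsilon^4)$.*

*(b) There is an algorithm that draws a set $S$ of $(2q\lambda/\epsilon)^{O_r(1)}$ vertices and defines a relation $H$ whose entry $H_e$ is computed from $X|_{S\cup e}$. With probability at least $3/4$,*
$$d(X,\pi H)\le d(X,\mathcal P)+2\epsilon\qquad\text{and}\qquad d(H,\mathcal C)\le\epsilon.$$

*Proof.* Let $\tau$ be the least odd integer above $18\ln(2/\epsilon)$. Let $R(H)$ be the probability that a majority of $\tau$ independent runs of the tester reject $H$. By Hoeffding's inequality, $R(H)\le\epsilon/2$ for $H\in\mathcal C$, and $R(H)\ge1-\epsilon/2$ when $d(H,\mathcal C)>\epsilon$. Define
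$$F(H)=d(X,\pi H)+2R(H).$$

A best model in $\mathcal C$ has $F\le d(X,\mathcal P)+\epsilon$. If $d(H,\mathcal C)\le\epsilon$, then $F(H)\ge d(X,\mathcal P)-\epsilon$, because $\pi$ does not increase distances. Otherwise $F(H)\ge2-\epsilon$. Hence
$$\big|\min_HF(H)-d(X,\mathcal P)\big|\le\epsilon.\tag{3}$$

We now write $F/3$ as a program of order $r$ and arity $q'=r+\tau q$. If $n$ is smaller than $q'$ or than the required sample size, we read all of $X$ and solve the problem exactly. Otherwise, draw a uniform $r$-set $x$ and, independently, the $\tau$ samples of the tester. Pad their union with uniformly random vertices to a set $I$ of size $q'$. By symmetry, $I$ is uniform. Put
$$\ell_I(H)=\tfrac13\,\mathbb E\big[\mathbf 1\{X_x\ne\pi(H_x)\}+2\cdot\mathbf 1\{\text{the majority rejects }H\}\ \big|\ I\big].$$
This loss lies in $[0,1]$ and depends only on $X|_I$ and $H|_I$. It satisfies $3L_V=F$. The variables on sets of size less than $r$ are unused.

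For (a), choose $k$ so that the right side of (1), with arity $q'$, is at most $\epsilon/6$. Return $3\operatorname{val}(S)$. By Markov's inequality for the squared error, this is within $\epsilon$ of $\min F$ with probability at least $3/4$. Now apply (3).

For (b), use Theorem 2 with error $\epsilon/12$. By Markov's inequality and (3), $F(H)\le d(X,\mathcal P)+2\epsilon$ with probability at least $3/4$. This gives the first bound. It also gives $F(H)\le1+2\epsilon<2-\epsilon$, which forces $d(H,\mathcal C)\le\epsilon$. ∎

Part (a) also tests $\mathcal P$ at distance $5\epsilon$, so latent certificates save at most a polynomial in sample size. Some polynomial loss in (a) is necessary. Having no edges is testable with $O(1/\epsilon)$ vertices, while estimating the edge density takes $\Omega(1/\epsilon^2)$.

### B. Hereditary Classes

For a graph class closed under isomorphism and induced subgraphs, it suffices to compute the best error on the sample.

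**Corollary 1.** *Let $\mathcal P$ be such a class, and let $0<\epsilon<1/3$. Suppose that whenever $d(G,\mathcal P)>\epsilon$, a uniform $q$-vertex induced subgraph of $G$ lies outside $\mathcal P$ with probability at least $2/3$. Then for some $k=\tilde O(q^{12}/\epsilon^4)$ and every $G$ with at least $k$ vertices, a uniform $k$-subset $S$ satisfies $|d(G[S],\mathcal P)-d(G,\mathcal P)|\le2\epsilon$ with probability at least $2/3$.*

*Proof.* Use the program above with the tester that checks membership of its sample. Given $I$, the pair $x$ is uniform in $I$. No induced subgraph of a member of $\mathcal P$ is rejected, so every $H\in\mathcal P$ on $S$ has $3L_S(H)=d(G[S],H)$. Thus, with probability at least $3/4$,
$$d(G[S],\mathcal P)\ge3\operatorname{val}(S)\ge d(G,\mathcal P)-2\epsilon.$$

Conversely, let $H^\star\in\mathcal P$ be nearest to $G$. Then $d(G[S],\mathcal P)\le d(G[S],H^\star[S])$. The right side has mean $d(G,\mathcal P)$, and its variance is at most $1/k$ by Lemma 2 in the Appendix. For $k\ge3/\epsilon^2$, it exceeds its mean by $2\epsilon$ with probability at most $1/12$. ∎

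## VII. Conclusion

We have shown that dense programs of any fixed order can be evaluated, and solved locally, from samples of polynomial size. As a result, testing and agnostic error estimation have polynomially related sample complexities for graphs and for relations of fixed arity.

Several questions remain. We do not know whether the rate $k^{-1/4}$ is optimal for order 2, or whether the exponent must deteriorate with $r$. Our guarantees concern samples and queries, and the algorithms use exhaustive search on the sample. Finally, SLBR returns a relation close to the class, which need not be a member of it.

## Appendix: Mathematical Proofs

### 1) Auxiliary Bounds

**Lemma 2 (Concentration).** *Let $S$ be a uniform $k$-subset of $V$, with $k\ge q\ge1$, and let $Y$ be fixed. Then $\mathbb EL_S(Y)=L_V(Y)$ and $\mathbb E\operatorname{val}(S)\le\operatorname{val}(V)$. If $f(S)$ is either $L_S(Y)$ or $\operatorname{val}(S)$, then*
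$$\operatorname{Var}f\le\frac{q^2}{4k},\qquad \Pr(|f-\mathbb Ef|>x)\le2\exp(-2kx^2/q^2).$$

*Proof.* A uniform $q$-subset of $S$ is uniform in $V$, which gives the identity. Taking $Y$ optimal on $V$ gives the inequality for the value.

A given vertex of $S$ lies in a fraction $q/k$ of its $q$-subsets. Exchanging one vertex therefore changes $L_S(Y)$ by at most $q/k$ for every $Y$, and the same holds for the minimum over $Y$. Now reveal $S$ one vertex at a time. A transposition couples the completions of any two choices of the next vertex so that the final sets differ by at most one exchange. Each of the $k$ martingale increments thus has conditional range at most $q/k$. Summing variances and applying the Azuma–Hoeffding inequality give the two bounds. ∎

**Lemma 3 (Information About One Vertex).** *Let $A$ be a uniform $a$-subset of a finite set $W$, with $a\ge1$. Let $Z$ be a function of $A$ taking at most $N$ values, and let $v$ be uniform in $A$ given $A$. Then the mutual information satisfies $\mathsf I(v;Z)\le(\ln N)/a$.*

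*Proof.* The vertex $v$ is uniform in $W$. Put $\rho_z(w)=|W|\Pr(v=w\mid Z=z)$, which is nonnegative and has average 1 over $W$. Maclaurin's inequality gives $\mathbb E\prod_{w\in A}\rho_z(w)\le1$ for each fixed $z$. By Jensen's inequality,
$$a\,\mathsf I(v;Z)=\mathbb E\ln\prod_{w\in A}\rho_Z(w)\le\ln\sum_z\mathbb E\prod_{w\in A}\rho_z(w)\le\ln N.\qquad∎$$

We also use the Hellinger distance $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, which satisfies $h^2(P,P')\le\mathrm{KL}(P\|P')$. Factoring $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$ and applying Cauchy–Schwarz gives, for any function $D$,
$$|\mathbb E_PD-\mathbb E_{P'}D|\le h(P,P')\big(\|D\|_{L^2(P)}+\|D\|_{L^2(P')}\big).\tag{4}$$

### 2) Proof of HOSS Inequality

*Proof of Lemma 1.* Let $Y$ minimize $L_{U_m}$, chosen as a deterministic function of the unordered set $U_m$. Write $\psi=\psi_Y$.

**Step 1: Extension bound.** Extend $Y$ by an optimal solution of the program rooted at $v_{m+1}$. This gives
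$$\operatorname{val}(U_{m+1})\le\Big(1-\frac q{m+1}\Big)\operatorname{val}(U_m)+\frac q{m+1}\,\psi(v_{m+1},U_m).$$

The labels that $Y$ gives to the sets containing $v_m$ are feasible for the program rooted at $v_m$. So $\psi(v_m,U_{m-1})$ is at most the average of $\ell_I(Y)$ over the $q$-sets with $v_m\in I\subseteq U_m$. Given $U_m$, the vertex $v_m$ is uniform in $U_m$, and this average has conditional mean $\operatorname{val}(U_m)$. Therefore
$$\mu_{m+1}-\mu_m\le\frac q{m+1}\,g,\qquad g:=\mathbb E\big[\psi(v_{m+1},U_m)-\psi(v_m,U_{m-1})\big].\tag{5}$$

**Step 2: Recursive bound.** For $q\le s\le m/4$, define
$$\delta(s)=C_{r-1}\,q^r\lambda^{\alpha_{r-1}}(1+\ln m)^{r-1}s^{-\beta_{r-1}}.$$
Conditioning on $U_m$ and $v_{m+1}$ fixes the program rooted at $v_{m+1}$ and leaves $U_s$ uniform among the $s$-subsets of $U_m$. Conditioning on $U_m$ and $v_m$ fixes the program rooted at $v_m$ and leaves $U_s$ uniform among the $s$-subsets of $U_{m-1}$. Theorem 1 for order $r-1$ gives
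$$\|\psi(v_{m+1},U_s)-\psi(v_{m+1},U_m)\|_2\le\delta(s),\qquad\|\psi(v_m,U_s)-\psi(v_m,U_{m-1})\|_2\le\delta(s).\tag{6}$$

**Step 3: Information bound.** Let $\omega_s=(v_1,\dots,v_s,Y|_{U_s})$. Let $P_s$ be the law of $(\omega_s,v_m)$, and let $P'_s$ be the law of $(\omega_s,v_{m+1})$. Let $P^0_s$ be the law of $(\omega_s,w)$, where $w$ is uniform in $V\setminus U_s$ given $\omega_s$.

Condition on $v_1,\dots,v_s$, and put $W=V\setminus U_s$ and $Z=Y|_{U_s}$. The set $U_s$ has at most $1+s^r$ subsets of size at most $r$, so $Z$ takes at most $\exp(2\lambda s^r)$ values.

The set $A=U_m\setminus U_s$ is a uniform $(m-s)$-subset of $W$. It determines $Z$, and $v_m$ is uniform in it. Its complement $W\setminus A$ is a uniform $(n-m)$-subset of $W$. This set also determines $Z$, and $v_{m+1}$ is uniform in it. Applying Lemma 3 to both sets and averaging over the conditioning gives
$$\mathrm{KL}(P_s\|P_s^0)\le\frac{2\lambda s^r}{m-s},\qquad\mathrm{KL}(P'_s\|P_s^0)\le\frac{2\lambda s^r}{n-m}.$$
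The triangle inequality for $h$ now yields
$$h(P_s,P'_s)\le\kappa\sqrt{\frac{2\lambda s^r}m},\qquad\kappa:=2+\sqrt{\frac m{n-m}}.\tag{7}$$

**Step 4: Chaining.** Let $s_j=2^jq$, and let $p$ be the largest index with $4\lambda s_p^r\le m$. The assumption on $m$ gives $p\ge0$. Also $s_p\le m/4$, so $p+1\le\frac32(1+\ln m)$. For $v\notin U_{s_j}$, define
$$D_0(v)=\psi(v,U_{s_0}),\qquad D_j(v)=\psi(v,U_{s_j})-\psi(v,U_{s_{j-1}})\quad(1\le j\le p).$$
Each $D_j$ is a fixed function of $(\omega_{s_j},v)$, because a rooted value on $T$ uses only $Y|_T$.

Under both $P_{s_j}$ and $P'_{s_j}$, the $L^2$ norm of $D_j$ is at most $3\delta(s_j)$. For $j\ge1$, this follows from (6) and $\delta(s_{j-1})\le\sqrt2\,\delta(s_j)$. For $j=0$, it follows from $|D_0|\le1\le\delta(q)$.

Use (6) to replace both rooted values in (5) by their values on $U_{s_p}$. Then telescope and apply (4) and (7):
$$g\le2\delta(s_p)+6\kappa\sum_{j=0}^p\delta(s_j)\sqrt{\frac{2\lambda s_j^r}m}.$$
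Since $\beta_{r-1}\le r/2$, the summands are nondecreasing in $j$. The last is at most $\delta(s_p)$. Hence
$$g\le10\,\kappa\,(1+\ln m)\,\delta(s_p).$$

Maximality of $p$ gives $(2s_p)^r>m/(4\lambda)$. Since $\beta_r=\beta_{r-1}/r$, this implies $s_p^{-\beta_{r-1}}\le3(\lambda/m)^{\beta_r}$. Thus
$$g\le30\,C_{r-1}\,\kappa\,q^r\lambda^{\alpha_r}\phi_r(m).$$
Substituting into (5) proves (2). ∎

*Proof of Theorem 1.* If $q=0$, the value does not depend on the sample. Assume $q\ge1$, and induct on $r$.

For $r=0$ there are $K$ assignments, and the error is at most $\max_Y|L_S(Y)-L_V(Y)|$. By Lemma 2, its second moment is at most
$$\int_0^\infty\min\{1,\,2K\exp(-2ku/q^2)\}\,du=\frac{q^2(1+\ln2K)}{2k}\le\frac{q^2\lambda}k.$$
This is (1) with $C_0=1$.

Let $r\ge1$. If $k<4\lambda q^r$, the right side of (1) is at least $C_r/2$, so it suffices to take $C_r\ge2$. Otherwise, we sum Lemma 1 over $k\le m<n$.

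For $m\ge k$ we have $1+\ln m\le(1+\ln k)(1+\ln(m/k))$. Consequently, $\phi_r(m)\le b_r\phi_r(k)(k/m)^{\beta_r/2}$ for a constant $b_r$ depending only on $r$. Moreover,
$$\sum_{m\ge k}\frac{(k/m)^{\beta_r/2}}m\le1+\frac2{\beta_r},\qquad\sum_{m=1}^{n-1}\frac1{\sqrt{m(n-m)}}\le4.$$
Since $\mu_n=\operatorname{val}(V)$, we obtain
$$0\le\operatorname{val}(V)-\mu_k\le30\,b_r\Big(6+\frac4{\beta_r}\Big)C_{r-1}\,q^{r+1}\lambda^{\alpha_r}\phi_r(k).$$
By Lemma 2, the standard deviation of $\operatorname{val}(S)$ is at most $q/(2\sqrt k)\le q\,\phi_r(k)$. Adding it to the bias proves (1). ∎

### 3) Proof of SLBR Inequality

We use the standard bound for a finite class. Among $N$ fixed assignments, the one with the least average loss on $t$ independent uniform $q$-sets has expected excess loss at most
$$\sqrt{(\ln N)/(2t)}.\tag{8}$$

*Proof of Theorem 2.* We induct on $r$. For $r=0$, apply (8) with $N=K$ and $t=\lceil\lambda/\epsilon^2\rceil$. The width is at most $qt$. Programs of arity 0, which may occur in the recursion, are solved exactly with width 0.

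Let $r\ge1$. If $n<2q$, take $S=V$ and solve exactly. Otherwise, run Algorithm 2 with
$$\eta=\frac\epsilon{6q},\qquad M=\Big\lceil\frac{5q^2}\epsilon\Big\rceil,\qquad t=\Big\lceil\frac{5\lambda(1+(Ms')^r)}{\epsilon^2}\Big\rceil,$$
where $s'$ is the width of the solver of order $r-1$, arity $q-1$ and error $\eta$. We regard each program rooted at $v$ as having ground set $V$, with zero loss on the $(q-1)$-sets that contain $v$. All roots in $B_j$ can then share the same choices $\xi_j$.

**Step 1: Loss bound.** Start from a fixed optimal $Y^0$. Let $Y^{j,v}$ be $Y^{j-1}$ with the labels of all sets containing $v$ replaced according to $y^v$.

The old labels are feasible for the rooted program, and $\xi_j$ is independent of $Y^{j-1}$. The induction hypothesis therefore gives
$$\mathbb E\big[L_V(Y^{j,v})-L_V(Y^{j-1})\big]\le\eta\binom n{q-1}\Big/\binom nq=\frac{q\eta}{n-q+1}\le\frac{2q\eta}n.$$

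For a $q$-set $I$ with $|I\cap B_j|=c$, we have
$$\ell_I(Y^j)-\ell_I(Y^{j-1})\le\sum_{v\in I\cap B_j}\big[\ell_I(Y^{j,v})-\ell_I(Y^{j-1})\big]+3\binom c2.$$
This is an equality for $c\le1$. For $c\ge2$, it follows from $1+c\le3\binom c2$.

Two distinct uniform vertices share a block with probability at most $(\lceil n/M\rceil-1)/(n-1)\le1/M$. Averaging over $I$ and summing over $j$ gives
$$\mathbb EL_V(Y^M)\le\operatorname{val}(V)+2q\eta+\frac{3q^2}{2M}\le\operatorname{val}(V)+\frac{2\epsilon}3.\tag{9}$$

**Step 2: Locality.** Fix $\xi_1,\dots,\xi_M$, and let $Y^0$ be arbitrary. Call a set $e$ *$j$-ready* if $e\setminus S'\subseteq B_1\cup\dots\cup B_j$. We claim that if $e$ is $j$-ready, then $Y^j_e$ is determined by $Y^0|_{S'}$ and the losses inside $S'\cup e$.

For $j=0$, we have $e\subseteq S'$ and the claim holds. For $j\ge1$, there are three cases.

- If $e\cap B_j=\emptyset$, then $e$ is $(j-1)$-ready and its label is unchanged.
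- If $|e\cap B_j|\ge2$, its label is constant.
- If $e\cap B_j=\{v\}$, its label is determined by the rooted losses inside $S'\cup(e\setminus\{v\})$. These depend on the original losses inside $S'\cup e$ and on the labels $Y^{j-1}_f$ with $f\subseteq S'\cup(e\setminus\{v\})$. Each such $f$ is $(j-1)$-ready and satisfies $S'\cup f\subseteq S'\cup e$.

The claim follows by induction on $j$. Every set is $M$-ready, so all of $Y^M$ depends on $Y^0$ only through $Y^0|_{S'}$.

**Step 3: Selection.** Index the candidates by $Y^0|_{S'}$, and break ties by this index. Their number $N$ satisfies $\ln N\le\lambda(1+(Ms')^r)$. One of them is the outcome analyzed in (9). By (8), selection adds at most $\epsilon/3$ to the expected loss, which proves the inequality.

Let $S$ be the union of $S'$ and the $t$ fresh $q$-sets. By Step 2, the losses inside $S$ determine the selected index, and the losses inside $S\cup e$ then determine $Y_e$. The width is at most $Ms'+qt$. By the induction hypothesis on $s'$, this is at most $(2q\lambda/\epsilon)^{c_r}$ for a constant $c_r$ depending only on $r$. ∎
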